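# Limits of Process Scheduling Optimization for Heterogeneous Multi-core Systems with Program Phases and Cache Contention

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Chen and Tsay gave a fast optimum scheduler for big and small cores and left program phases and cache contention to future work. We study how well workload completion time can be minimized when both are present. The chip is fixed, preemption and migration are free, and a fixed finite table describes how phase types slow one another down. For every table in which adding a co-runner never helps, we give a deterministic polynomial-time $(2+\varepsilon)$-approximation. Our main result is a lower bound. Suppose that all phases have the same scaling factor, the cores have total speed $V$ in big-core units, and slowdowns are at most $\kappa$. Unless P = NP, the approximation threshold over all such tables is exactly $\min\{\kappa,V,2\}$ on every chip whose cores split into two groups of equal speed. The same holds on any chip if $V\le2$, $\kappa\le3/2$ or $\kappa\ge3$. In particular, for $\kappa\le\min\{V,3/2\}$, ignoring contention already gives the best worst-case guarantee. The construction also shows that preemptive job shops with a fixed number $O(\varepsilon^{-9})$ of machines are NP-hard to approximate within $2-\varepsilon$, matching the known ratio $2+\varepsilon$.

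## 1. INTRODUCTION

A heterogeneous multicore (HEMC) system runs one instruction set on fast big cores and slower small cores. The benefit of a big core is measured by the scaling factor (SF), the execution time on a small core divided by that on a big core. Chen and Tsay [1] showed how to finish $N$ processes as early as possible, using $O(N\log N)$ time on a fixed chip. Their model gives each process a single phase and assumes that co-running processes do not interfere.

Real programs pass through phases, and the phases compete for shared caches. Table 1 shows why this matters. Take one big core, one small core and SF 2, and let two memory phases slow each other by a factor of 1.5. Without contention, it is optimum to put $P_1$ on the big core and the other two processes on the small core in either order. With contention, the order $P_2,P_3$ takes 5 time units, while $P_3,P_2$ takes 4.

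| | $P_1$ | $P_2$ | $P_3$ |
|---|---|---|---|
| Phases | memory (2), then compute (2) | memory (1) | compute (1) |

Table 1: Three processes and the big-core execution times of their phases

It is therefore natural to seek an optimum, or nearly optimum, scheduler that accounts for both effects, as proposed in [1]. When all phases have the same SF, each effect is easy to handle alone. Without contention the phases are irrelevant. Without phases, it suffices to solve a linear program with one variable per assignment of processes to cores.

We show that the combination is hard, and we identify three schedulers that together are best possible in most cases. Assume a common SF, total speed $V$ and slowdowns of at most $\kappa$.

- Ignoring contention gives ratio $\kappa$.
- Using only one big core gives ratio $V$.
- Running the long and the short processes separately gives ratio $2+\varepsilon$.

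If the numbers of big and small cores are both even, then for every $\varepsilon>0$ there is a fixed finite contention table on which beating $\min\{\kappa,V,2\}$ by $\varepsilon$ is NP-hard. The same holds on every chip when $V\le2$, $\kappa\le3/2$ or $\kappa\ge3$. In the remaining cases our bounds differ by a factor of at most $6/5$. The scheduler knows every phase in advance, so better prediction cannot remove this limit.

The main difficulty is that a fixed table has only constantly many phase types, so a phase cannot name the process with which it should run. We construct a phase sequence of polynomial length in which matching types forces matching positions.

Section 2 reviews earlier work. Section 3 proves the bounds, Section 4 applies the construction to job shops, and Section 5 concludes.

## 2. RELATED WORK

Practical HEMC schedulers rank processes by SF [2] or track their phases [3], without worst-case guarantees. For single-phase processes without contention, exact preemptive algorithms are known for uniform machines [4], unrelated machines [5] and big-small systems [1].

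Jiang et al. [6] minimize total co-run degradation. Their problem is solvable by matching on dual-core chips and is NP-complete on systems of chips with more cores. Althaus et al. [7] consider sequences of unit-size jobs that are tied to their processors and share one continuous resource, and they obtain ratio $2-1/m$ on $m$ processors. We know of no earlier tight approximation threshold for phases with contention on a fixed chip.

The closest theory concerns preemptive job shops with a fixed number of machines. Bansal, Kimbrel and Sviridenko [8] gave a $(2+\varepsilon)$-approximation. Our algorithm adapts their separation of long and short jobs, together with the random delays of [9]. Mastrolilli and Svensson [10] excluded an approximation scheme for three machines unless NP has quasi-polynomial algorithms. Section 4 raises the lower bound to $2-\varepsilon$ for a large fixed number of machines, assuming only P ≠ NP.

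Our reduction starts from Chan's theorem on constraint satisfaction [11]. Setting rapidly changing jobs against slowly changing ones is an idea from [10, 12], and interleavings of words were used for scheduling hardness in [13]. The sequence in Section 3.B uses recursively concatenated Reed–Solomon codes. Its purpose resembles that of synchronization strings [14], but it must identify the positions of subsequences that occupy only a polynomially small fraction of the word.

## 3. UPPER AND LOWER BOUNDS

The chip has $B\ge1$ big cores and $S\ge0$ small cores, with $C=B+S\ge2$. A process is a sequence of phases. Each phase has a *type* from a finite set $\mathcal T$ and a positive rational amount of *work*. Each type has a rational SF of at least 1. A phase running alone has speed 1 on a big core and $1/\mathrm{SF}$ on a small core.

A *placement* $z$ specifies the type, if any, running on each core. A *table* lists the types, their SFs, and a rational slowdown of at least 1 for every busy core in every placement. Dividing by the slowdown gives the speed $v_c(z)$ of core $c$. We require two properties of every table:

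- A process running alone has slowdown 1.
- Idling a core never slows another core (*monotonicity*).

A schedule is a finite sequence of time intervals, each assigning distinct processes to some of the cores. Preemption and migration are free, as in [1]. The chip and the table are fixed, and the input lists the phases of all processes. We write OPT for the minimum time needed to finish them all.

An *$(F,\kappa)$-table* has all SFs equal to $F$ and all slowdowns at most $\kappa$, where $F,\kappa\ge1$ are rational. For such tables, put $V=B+S/F$.

**Theorem 1.** *For every table and every $\varepsilon>0$, there is a deterministic polynomial-time $(2+\varepsilon)$-approximation. For an $(F,\kappa)$-table, ratio $\min\{\kappa,V\}$ is also achievable in polynomial time.*

**Theorem 2.** *Fix $B,S,F,\kappa$. Split the cores into two nonempty groups with total speeds $V_1$ and $V_2$, and let*
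$$\rho=\sum_{g=1}^{2}\min\{1,\;V_g,\;\kappa V_g/V\}.$$
*For every $\varepsilon>0$, there is an $(F,\kappa)$-table for which no polynomial-time algorithm has ratio $\rho-\varepsilon$, unless P = NP.*

We first give the algorithm. We then develop two facts about words, apply them to two cores, and extend the argument to the whole chip.

### A. Running Long and Short Processes Separately

Consider first an $(F,\kappa)$-table. An optimum schedule without contention [1, 4] has length at most OPT. Replay each of its intervals, stopping each process once it has received its allotted work. This takes at most $\kappa$ times as long. Alternatively, run everything on one big core, which takes at most $V\cdot\mathrm{OPT}$.

Now consider any table. Let $W$ be the total work and $\mu$ the number of phases, so that $W/C\le\mathrm{OPT}\le W$. Fix an integer $d$. A process is *long* if its work exceeds $W/d^2$, and *short* otherwise.

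**Long processes.** There are at most $Z=(d^2+1)^C$ assignments of long processes to cores. Put $h=W/(d\mu Z)$. Define a *unit* of work as $h$ divided by a common denominator of all speeds, and round the work of each long phase up to whole units.

A *step* chooses an assignment, with placement $z$. It advances the process on core $c$ by $h\,v_c(z)$ or to the end of its current phase, whichever is less. By monotonicity, a step can be executed in time $h$. Progress is always a whole number of units, so there are polynomially many states. Breadth-first search finds the fewest steps that finish all long processes.

To bound this number, cut an optimum schedule at its phase completions. This gives at most $\mu$ intervals, within which no process changes phase. In each interval, round the total duration of each assignment of long processes up to a multiple of $h$. Perform the corresponding steps, omitting any process that has already finished its phase for that interval.

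By monotonicity and induction, at the end of each interval every long phase has received at least as much work as in the original schedule. Since progress comes in whole units, a phase that has received its original work has also received its rounded work. The long processes therefore finish within $\mathrm{OPT}+\mu Zh=\mathrm{OPT}+W/d$.

**Short processes.** For $w\in\mathbb R_{\ge0}^{\mathcal T}$, define
$$\Phi(w)=\min\Big\{\sum_z x_z:\ x\ge0,\ \ \sum_z\sum_{c:\,z_c=\tau}x_zv_c(z)\ge w_\tau\ \text{ for all }\tau\Big\}.$$
This function is monotone and homogeneous. Extra work can run alone on a big core, so $\Phi(w')\le\Phi(w)+\|w'-w\|_1$. If $w^*$ lists the work of the short processes by type, then $\Phi(w^*)\le\mathrm{OPT}$.

Suppose that $\nu_\tau$ processes are in a phase of type $\tau$, and each must advance by $\delta$ within that phase. Take an optimum solution $x$ for $\Phi(\nu)$ and run each placement $z$ for time $\delta x_z$. During this time, core $c$ can serve $\lfloor x_zv_c(z)\rfloor$ processes in turn. Assign each process to at most one pair $(z,c)$. If $L$ is the number of these pairs, at most $L$ processes remain, and we run them alone on a big core. The total time is at most
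$$\delta\,(\Phi(\nu)+L).\tag{1}$$

Put $H=W/d$ and choose a prime $p$ with $\mu<p\le2\mu$. Pick $\beta,\beta'\in\mathbb Z_p$ uniformly. On a virtual timeline, start the $j$th short process at time $(H/p)((\beta+\beta'j)\bmod p)$ and run it at speed 1. These delays are pairwise independent, and the timeline has length at most $(1+1/d)H$.

Let $\nu(t)$ count the phases of each type at virtual time $t$. A phase of work $w$ covers $t$ with probability at most $w/H+1/p$. Hence $\mathbb E\nu(t)$ is at most $w^*/H$ plus a vector of $\ell_1$-norm at most 1. Also $\operatorname{Var}\nu_\tau(t)\le\mathbb E\nu_\tau(t)\le d+1$.

Apply (1) between consecutive phase boundaries of the virtual timeline. The resulting schedule has expected length at most
$$(1+1/d)\Big(\Phi(w^*)+H\big(1+L+|\mathcal T|\sqrt{d+1}\big)\Big).$$
We try all $p^2$ choices and keep the best.

Running the two schedules in sequence takes $2\,\mathrm{OPT}+O(W/\sqrt d)$, where the constant depends only on the chip and the table. Since $W\le C\cdot\mathrm{OPT}$, a large constant $d$ proves Theorem 1. ∎

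### B. A Phase Sequence That Reveals Position

Let $q\ge16$ and $D\ge2$ be powers of two, and put
$$b=q^{D/2},\qquad A=b^4,\qquad n=b^D,\qquad M=A^{3D}=n^{12}.$$
For an integer $t\ge0$, let $t_0,\dots,t_{3D-1}$ be its lowest base-$A$ digits, least significant first. Write
$$t_j=b\,y_j+e_j,\qquad 0\le y_j<b^3,\quad 0\le e_j<b.$$
A *level-$j$ block* is the set of integers with a given value of $\lfloor t/A^j\rfloor$. A *track* is the set of positions in $[0,M)$ with a given value of $(e_{2D},\dots,e_{3D-1})$. There are $n$ tracks, each of size $M/n$.

**Lemma 1.** *There is a sequence $X$ of period $M$ over $q^2$ letters, computable in time polynomial in $M$, with the following property. Let $R\ge1$ be an integer, let $\Gamma$ be a track, and let $\varphi$ be a nondecreasing map from a subset of $\Gamma$ to $\{0,\dots,RM-1\}$. Then at most*
$$(8/q+2RD/b)\,|\Gamma|$$
*positions $t$ satisfy $X(\varphi(t))=X(t)$ while $\varphi(t)$ and $t$ differ in one of the digits $2D,\dots,3D-1$.*

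*Proof.* Form a binary tree by repeatedly halving the interval $[2D,3D)$. For a node $v=[a,a+\ell)$ at depth $g$, put
$$q_g=q^{2^g},\qquad x_v=a-2\ell+2.$$
We define a label $\lambda_v(t)\in\mathbb F_{q_g}^2$ from the leaves upward.

At a leaf, $q_g^2=A$, and the label is the digit $t_a$. At an inner node, the pair of child labels has $q_{g+1}^4=q_g^8$ possible values. Identify these with the polynomials of degree at most 7 over $\mathbb F_{q_g}$, and let $P_{v,t}$ be the polynomial obtained at $t$. Set
$$\lambda_v(t)=(\zeta,P_{v,t}(\zeta)),\qquad \zeta=y_{x_v}\bmod q_g,$$
using a fixed bijection between residues and field elements. Let $X(t)$ be the root label.

Both children $v'$ of $v$ have $x_{v'}\ge x_v+\ell$. By induction, $\lambda_v$ depends only on the digits $x_v,\dots,3D-1$. Hence $P_{v,t}$ is constant on every level-$(x_v+\ell)$ block.

Extend $\varphi$ to a nondecreasing map on all of $\Gamma$. Say that $t$ *agrees above $v$* if $t$ and $\varphi(t)$ have the same digits $a+\ell,\dots,3D-1$. Define
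$$E_v=\{t\in\Gamma:\ t\text{ agrees above }v,\ \lambda_v(\varphi(t))\ne\lambda_v(t)\},$$
and let $U_g$ be the union of the sets $E_v$ at depth $g$. Then $U_0$ consists of the positions with $X(\varphi(t))\ne X(t)$. By considering the highest differing digit, we see that $U_{\log_2D}$ consists of the positions that differ from their images in one of the digits $2D,\dots,3D-1$. We must bound $|U_{\log_2D}\setminus U_0|$.

*Few cells are broken.* A *cell* of an inner node $v$ is a nonempty intersection of $\Gamma$ with a level-$(x_v+1)$ block. All cells of $v$ have the same size. A cell is *broken* if it contains a position agreeing above $v$ and its image is not contained in one level-$(x_v+\ell)$ block.

Fix a level-$(a+\ell)$ block that meets $\Gamma$. The values $y_j$ are unrestricted on a track, so this block contains at least
$$(b^3)^{a+\ell-x_v-1}=b^{9(\ell-1)}$$
cells. Its positions that agree above $v$ map into its $R$ translates by multiples of $M$. These translates consist of $RA^{2\ell-2}=Rb^{8(\ell-1)}$ blocks of level $x_v+\ell$.

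Since $\varphi$ is nondecreasing, for each of these blocks at most two cells have images that meet it without being contained in it. As $\ell\ge2$, at most a fraction $2R/b$ of the cells of $v$ are broken.

*A wrong child label spoils the parent label.* Let $v$ have depth $g$, and let $t\in E_{v'}$ for a child $v'$. Then $t$ agrees above $v$. Suppose that the cell $K$ of $v$ containing $t$ is not broken. Its image lies in one level-$(x_v+\ell)$ block, so every position of $K$ agrees above $v$.

The polynomial of $v$ is constant on $K$ and constant on $\varphi(K)$. These two polynomials differ, because the labels of $v'$ differ at $t$. A position of $K$ can have the same $v$-label as its image only if its $\zeta$ is one of the at most 7 points where the polynomials coincide. Since $q_g$ divides $b^3$, the value $\zeta$ is uniform on $K$. Therefore
$$|K\setminus U_g|\le(7/q_g)|K|.\tag{2}$$

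Thus $U_{g+1}$ is covered by broken cells of depth-$g$ nodes and by cells satisfying (2). Any two cells are nested or disjoint. Summing (2) over the maximal cells of the second kind gives
$$|U_{g+1}\setminus U_g|\le\big(7/q_g+2^g\cdot2R/b\big)|\Gamma|.$$
Now sum over $g$, using $\sum_g7/q_g\le8/q$ and $\sum_g2^g<D$. ∎

### C. Encoding Constraints in Phase Sequences

We next consider a problem in which $k$ pointers move through one text. An instance consists of a text $Y\in\Sigma^T$ and a collection of nonempty words over $\Sigma^k$.

A *history* assigns a vector $\varphi(p)\in\{0,\dots,T-1\}^k$ to every letter occurrence $p$ in the words, subject to two conditions:

- The vectors are coordinatewise nondecreasing along each word.
- Any two vectors, even from different words, are coordinatewise comparable.

A letter $p=(a_1,\dots,a_k)$ is *matched by $i$* if $Y(\varphi_i(p))=a_i$. It is *doubly matched* if it is matched by at least two indices.

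**Lemma 2.** *For every $k\ge2$ and $0<\eta<1$, there is an alphabet $\Sigma$ of size $O(k^4/\eta^2)$ for which it is NP-hard to distinguish the following cases. In both, the total length of the words lies between $(1-\eta)T$ and $T$.*

- *YES: Some of the words can be interleaved into a word of length at least $(1-\eta)T$ whose $k$ coordinate projections are all subsequences of $Y$.*
- *NO: Every history has at most $\eta T$ doubly matched letters.*

*Proof.* For a prime $Q\ge3$, the set
$$\mathcal C=\{(\beta+\beta'c)_{c\in\mathbb Z_Q}:\ \beta,\beta'\in\mathbb Z_Q\}$$
is a balanced pairwise independent subgroup of $\mathbb Z_Q^Q$, of size $R=Q^2$. Consider variables over $\mathbb Z_Q$, divided into $Q$ parts. A constraint selects one variable from each part and requires their vector of values to lie in a given coset of $\mathcal C$.

Chan's theorem [11] states that, for every $\xi>0$, it is NP-hard to distinguish instances where a fraction at least $1-\xi$ of the constraints can be satisfied from those where at most $Q^{2-Q}+\xi$ can. Constraint weights can be replaced by repetitions with an arbitrarily small error.

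Put $\alpha=\eta/k^2$, and let $q$ be the least power of two with $q\ge32/\alpha$. Choose $Q$ so large that
$$(\alpha Q/8)^{\alpha/4}\ge4,\qquad(\alpha/6)\,2^Q>2Q^2,\tag{3}$$
and set $\xi=\min\{\eta/2,Q^{2-Q}\}$. Let the instance have $m$ constraints, and hence $I=mQ$ variable-constraint *incidences*. Discard unused variables.

Apply Lemma 1 with the least $D$ that exceeds a sufficiently large constant and gives $n\ge I^4$. Let $T=RM$, and let $Y$ consist of $R$ periods of $X$.

**Construction.** Put $j^*=5D/2$. A track has an *upper address* $(e_j)_{j^*\le j<3D}$ and a *lower address* $(e_j)_{2D\le j<j^*}$. Each has $\sqrt n$ possible values. We use three kinds of intervals in $[0,M)$.

- A *window* is a level-$j^*$ block. It has a single upper address.
- A *row* is the part of a window with a given value of $y_{j^*-1}$, called its index. Each window has $b^3$ rows of length $\Delta=bA^{j^*-1}$, and each row contains every lower address equally often.
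- A *segment* is the set of positions with a given value of $y_{3D-1}$. The $b^3$ segments are unions of windows, and each contains an equal share of every track.

Adding $\Delta$ to a position moves it to the next row and preserves its track, provided that it stays in its window. The digits $2D,\dots,3D-1$ determine the window and the row.

Give a variable $u$ with $d_u$ incidences its own $d_u\lfloor\sqrt n/I\rfloor$ upper addresses. Under each of these, give every incidence of $u$ its own $\lfloor\sqrt n/d_u\rfloor$ lower addresses. Each incidence then owns between $(1-n^{-1/4})^2n/I$ and $n/I$ tracks.

Create one word for each constraint and each of its $R$ satisfying local assignments $x$. List in increasing order the positions $t$ owned by the constraint's incidences whose row index is less than $b^3-kQ$. If $t$ lies in a window of $u$, write the letter
$$\big(X(t+x_u\Delta),\ X(t+2x_u\Delta),\ \dots,\ X(t+kx_u\Delta)\big),$$
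where $x_u\in\{0,\dots,Q-1\}$. Thus the value of $u$ is expressed by the distances between the pointers.

For large $D$, each of the $mR$ words has length between $(1-\eta/2)M/m$ and $M/m$. This gives the required total length.

**The YES case.** Let $f$ satisfy a fraction at least $1-\xi$ of the constraints. For $w\in\mathcal C$, obtain $f_w$ by adding $w_c$ to every variable in part $c$. On each constraint satisfied by $f$, the assignments $f_w$ run through all $R$ satisfying local assignments exactly once.

Number the elements $w$ by $\iota=0,\dots,R-1$. For each in turn, take the words that agree with $f_w$ and list their letters by position. These positions are distinct, since at most one word per constraint is taken. Embed coordinate $i$ of the letter at position $t$ into position $\iota M+t+if_w(u)\Delta$ of $Y$.

The shift is constant on each window and stays within it, so every embedding is strictly increasing. At least $(1-\xi)(1-\eta/2)T\ge(1-\eta)T$ letters are used.

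**The NO case.** Fix a history and two indices $i<j$. Consider a letter $p$ with position $t$ and value $x_u$. Say that $i$ *locates* $p$ if $\varphi_i(p)$ and $t+ix_u\Delta$ have the same digits $2D,\dots,3D-1$.

For each word and each of its tracks, apply Lemma 1 to the map $t+ix_u\Delta\mapsto\varphi_i(p)$. Each track serves at most $R$ words. For large $D$, it follows that at most $\alpha T/2$ letters are matched but not located by $i$. The same holds for $j$.

Call a letter *anchored* if both $i$ and $j$ locate it. We show that at most $\alpha T$ letters are anchored. Summing over pairs then bounds the number of doubly matched letters by $\binom k2\cdot2\alpha T\le\eta T$.

Suppose that more than $\alpha T$ letters are anchored. The *epoch* of $p$ is $(\lfloor\varphi_i(p)/M\rfloor,\lfloor\varphi_j(p)/M\rfloor)$. The epochs that occur form a chain, so there are fewer than $2R$ of them.

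A *piece* is the part of one word lying in one segment. There are $mRb^3$ pieces, each with at most $\Lambda=M/(mb^3)$ letters, and $T=mRb^3\Lambda$. Hence at least a fraction $\alpha/2$ of the pieces contain at least $\alpha\Lambda/2$ anchored letters.

Fewer than $2R$ pieces of each word meet more than one epoch, and $2R/b^3\le\alpha/6$ for large $D$. So at least a fraction $\alpha/3$ of all pieces lie in a single epoch and contain at least $\alpha\Lambda/2$ anchored letters. Some segment and epoch contain at least $\alpha m/6$ of these pieces. Fix this segment and epoch, and call the corresponding words *heavy*.

Consider all rows of the windows of $u$ in this segment. Let $\pi_u(x)$ be the fraction of them that contain the position of an anchored letter of this epoch with value $x$. An anchored letter in row $y$ with value $x$ puts the two pointers in rows
$$(y+ix,\ y+jx)$$
of its window. This pair determines $(y,x)$. Within one window and epoch, such pairs form a chain in a $b^3\times b^3$ grid, so there are fewer than $2b^3$ of them. Consequently,
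$$\sum_x\pi_u(x)\le2.\tag{4}$$

An incidence of $u$ owns at most $\Lambda/Q$ positions in the segment, spread equally over the rows of $u$. For a heavy word, the average of $\pi_u(x_u)$ over its $Q$ variables is therefore at least $\alpha/2$. At least $\alpha Q/4$ of these variables have $\pi_u(x_u)\ge\alpha/4$.

By (4), we can choose the variables independently so that $u$ takes each value $x$ with probability at least $1/(2Q)+\pi_u(x)/4$. By (3), this assignment agrees with a given heavy word with probability at least
$$(2Q)^{-Q}(\alpha Q/8)^{\alpha Q/4}\ge(2/Q)^Q.$$
An assignment agrees with at most one word per constraint. The expected number of satisfied constraints is thus at least
$$(\alpha m/6)(2/Q)^Q>2Q^{2-Q}m,$$
which is impossible in a NO instance. ∎

### D. The Lower Bound on Two Cores

Apply Lemma 2 with $\eta=1/k$, and put $r=k^2T$. Every phase will carry a *tag* from $\Sigma\times\{1,\dots,k\}$, and every process will have a *home core*. Let the two home cores have speeds $s$ and $s'$ without contention.

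- The first core is home to $k$ *pacers*. For each successive letter $a$ of $Y$, pacer $i$ has a phase with tag $(a,i)$ and work $s$.
- The second core is home to one *worker* per word. For each successive letter $(a_1,\dots,a_k)$, the worker performs $r$ *rounds*. A round consists of $k$ phases with tags $(a_1,1),\dots,(a_k,k)$, each of work $s'/r$.

**Lemma 3.** *(a) Suppose that a pacer and a worker with equal tags are not slowed when they run on their home cores. Then a YES instance can be finished in time $(k+1)T$.*

*(b) In a NO instance, consider any schedule, possibly containing other processes. Call an instant joint if a pacer and a worker are executing phases with equal tags, the worker at speed at least $s'$. The total joint time is at most $3T$.*

*Proof.* (a) Run every process at home, and follow the interleaved word. Before each letter, advance each pacer alone to the position given by its embedding. Then execute the letter's $r$ rounds, running pacer $i$ during the $i$th phase of each round. Each pacer receives $r$ slices of length $1/r$ and completes its phase.

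Finally, run all remaining work alone. The first core is busy for time $kT$. It is idle only while the unused words run, which takes at most $k\eta T=T$.

(b) The *position* of a pacer is its number of completed phases, capped at $T-1$. For each $\theta\in\{1,\dots,r\}$, assign to every letter the vector of pacer positions at the start of its $\theta$th round. This is a history. So at most $r\eta T$ rounds have a letter that is doubly matched in the corresponding history.

Call a round *stable* if no pacer changes position strictly between its start and its completion. Each worker has at most $kT$ unstable rounds, and there are at most $T$ workers.

Each worker phase contributes at most $1/r$ joint time. In a stable round, the $i$th phase can contribute only if the letter is matched by $i$. Thus a stable round whose letter is not doubly matched contributes at most $1/r$, and any other round contributes at most $k/r$. The total is at most
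$$rT\cdot\frac1r+(r\eta T+kT^2)\cdot\frac kr=3T.\qquad∎$$

On a two-core chip, a suitable table arises from just two shared resources. Make a big core the pacers' home, so that $V=1+s'$. Give each tag a distinct rational number $\sigma\in(0,1/2)$. A pacer phase needs fractions $(\sigma,1-\sigma)$ of the cache and the memory bandwidth, and a worker phase needs $(1-\sigma,\sigma)$. Two phases are both slowed by $\kappa$ whenever they exceed either capacity.

The only pairs that fit consist of a pacer and a worker with equal tags. Outside the joint time, the total speed is therefore at most $\max\{1,V/\kappa\}$. The total work is at least $(k-1)TV$, and in a NO instance at most $3TV$ of it is done during the joint time. Hence a NO instance needs time at least
$$(k-4)\,T\min\{\kappa,V\}.$$
Comparing this with $(k+1)T$ for large $k$ proves Theorem 2 on two cores.

### E. The Lower Bound on $B$ Big and $S$ Small Cores

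Now take any split of the cores. Give every core of the first group its own $k$ pacers, and every core of the second group its own copy of all workers. As before, work is scaled by the speed of the home core. The type of a phase records its tag and its home core.

A placement is *harmonious* if at most one core is busy, or if all running phases have the same tag and are at home. Set all slowdowns to 1 in harmonious placements and to $\kappa$ otherwise. Idling a core preserves harmony, so this table is monotone.

In a YES instance, all copies follow the schedule of Lemma 3(a) simultaneously and finish within $(k+1)T$.

In a NO instance, let $\Theta$ be the total time spent in harmonious placements that contain both a pacer and a worker. Applying Lemma 3(b) to every pair of home cores gives $\Theta\le3C^2T$.

Put $G_g=\max\{1,V_g,V/\kappa\}$. Measure progress as pacer work divided by $G_1$ plus worker work divided by $G_2$. During the time counted by $\Theta$, progress grows at rate at most 2. At every other instant, one of the following holds:

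- At most one process runs, at speed at most 1.
- The placement is harmonious and uses only processes of group $g$ on their home cores, at total speed at most $V_g$.
- The placement is not harmonious, and the total speed is at most $V/\kappa$.

In each case, progress grows at rate at most 1. Finishing requires progress at least
$$(k-1)T\,(V_1/G_1+V_2/G_2)=(k-1)T\rho.$$
Therefore $\mathrm{OPT}\ge(k-1)T\rho-3C^2T$. Comparing this with $(k+1)T$, for a large enough $k=O(C^2/\varepsilon)$, proves Theorem 2. ∎

Define the *threshold* $\rho^*(B,S,F,\kappa)$ as the infimum of the ratios that are achievable in polynomial time for every $(F,\kappa)$-table. The algorithm may depend on the table.

**Corollary 3.** *Assume P ≠ NP. Then $\rho^*=\min\{\kappa,V,2\}$ whenever the cores split into two groups of equal speed, or $V\le2$, or $\kappa\le3/2$, or $\kappa\ge3$. In all other cases, $1+\kappa/3\le\rho^*\le\min\{\kappa,2\}$.*

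*Proof.* Theorem 1 gives the upper bounds. An equal split gives $\rho=\min\{2,V,\kappa\}$. If $V\le2$, a group consisting of one big core gives $\rho=\min\{V,\kappa\}$.

If $V>2$, there is a split with $V_1,V_2\ge\max\{1,V/3\}$. For $V\le3$, take one big core as a group. For $V>3$, split greedily so that $|V_1-V_2|\le1$. Such a split gives
$$\rho=\sum_g\min\{1,\kappa V_g/V\}\ge\min\{\kappa,\ 1+\kappa/3,\ 2\},$$
which proves the remaining claims. ∎

### F. Time Complexity

For a fixed chip and table, the algorithm uses $d=O(\varepsilon^{-2})$. Its search has $O(\mu)^{d^2}$ states, and its second part builds $O(\mu^2)$ schedules from linear programs of constant size. It is therefore polynomial for every fixed $\varepsilon$.

In the reduction, doubling $D$ replaces $n$ by $n^4$, so $n=O(I^{16})$ for fixed parameters. The text has length $T=Rn^{12}$, and the workload has $O(T^2)$ phases. The table has at most $Ck|\Sigma|=O(Ck^7)$ types, independently of the input.

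## 4. A CONSEQUENCE FOR JOB SHOPS

In a preemptive job shop, each job is a sequence of operations, and each operation requires a specified machine for a specified time.

**Theorem 4.** *For every $0<\varepsilon<1$, there is a fixed $m=O(\varepsilon^{-9})$ such that preemptive job-shop makespan on $m$ machines is NP-hard to approximate within $2-\varepsilon$.*

*Proof.* Apply Lemma 2 with $\eta=1/k^2$, and again put $r=k^2T$. The machines are the tags, so $m=k|\Sigma|=O(k^9)$. For each letter $a$ of $Y$, pacer $i$ has a unit operation on machine $(a,i)$.

Each word gives $m-k$ workers. For a letter $(a_1,\dots,a_k)$, each of them performs $r$ rounds. A round visits, in a common cyclic order, the $m-k$ machines other than $(a_1,1),\dots,(a_k,k)$, spending $1/(r(m-k))$ on each. The workers of one word start at distinct points of the cycle.

In a YES instance, the workers of a word execute a letter together in one time unit. For the letters of the interleaved word, all pacers run at the same time on the remaining $k$ machines. The other pacer operations take at most $k\eta T$ in total. The makespan is at most $(1+1/k)T$.

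In a NO instance, each worker copy and round index gives a history, as in Lemma 3. At least
$$(m-k)\big(r(1-2\eta)T-kT^2\big)\ge r(m-k)(1-2/k)T$$
rounds are stable and have a letter that is not doubly matched. Some index $i$ fails to match the letter in at least a fraction $1-1/k$ of these rounds.

Each such round visits the machine indicated by the current position of pacer $i$. The pacer cannot run during this visit. No two of these visits can run simultaneously, since they would use the same machine. The makespan is therefore at least
$$T+(1-1/k)(1-2/k)T\ge(2-3/k)T.$$
The ratio between the two cases exceeds $2-5/k$, and we take $k=\lceil5/\varepsilon\rceil$. ∎

Unless P = NP, the constant 2 in the guarantee of [8] therefore cannot be replaced by a smaller constant valid for every fixed number of machines.

## 5. CONCLUSIONS AND FUTURE WORK

Unless P = NP, the optimum scheduling of [1] does not extend to general finite tables of phases and contention, even as an approximation scheme. A ratio of $2+\varepsilon$ remains achievable for every fixed monotone table. With a common SF, the threshold is exactly $\min\{\kappa,V,2\}$ in the cases of Corollary 3, which include every chip with even numbers of big and small cores.

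These are worst-case results. The hard workloads have very many phases, and the hard table grows as $\varepsilon$ decreases. It remains open to determine the threshold for a given small table, or for contention on a single resource. For chips with $V>2$ and no equal split, the exact threshold can also remain open when $3/2<\kappa<3$.
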